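# Optimal Gain Design for Gradient-Feedback Nash Equilibrium Seeking in Multi-Cluster Games with High-Order Players: A Parity Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast $n$th-order integrator players, $n\ge2$, can reach the Nash equilibrium of a multi-cluster game by feeding back their own derivatives and the gradient at their current decisions. The games are nonlinear, strongly monotone and Lipschitz, with condition number $\kappa$. The graphs are fixed, undirected and connected, the players share constant gains, and the distributed estimator is sufficiently fast. As $\kappa\to\infty$, the best guaranteed rate per unit of state-feedback bandwidth is asymptotic to $\frac14\kappa^{-2}$ for even $n$ and to $\frac{4}{3\sqrt3(n-1)}\kappa^{-3/2}$ for odd $n$. If the gradient gain is prescribed instead, the optimal exponents are $3/2$ and $3/2-1/(2n)$, respectively. The optimal design places lightly damped poles near Chebyshev frequencies. For $n\ge3$ and a prescribed gradient gain, neither scaling a fixed Hurwitz polynomial nor a game-independent quadratic Lyapunov function can yield the optimal order.

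## I. Introduction

Multi-cluster games model agents that cooperate within groups while the groups compete. Distributed Nash equilibrium seeking algorithms for them were developed in [2]–[4], with players that have no physical dynamics.

Deng and Liu [1] considered players that are chains of $n$ integrators. Their controller adds the gradient at the current decision to a state feedback. This feedback is obtained by taking any Hurwitz polynomial and enlarging its roots by a factor $\varepsilon$. Other designs for high-order players evaluate the gradient at an extrapolated point [5], [6] or at an internal reference [7], and a related third-order flow for monotone equations is studied in [8]. These works give sufficient conditions on the gains. They do not ask which polynomial should be used, or what rate the structure in [1] permits.

Two results from optimization are close to this question. Muehlebach and Jordan [9] bounded the rates of high-order dynamics for minimization, using a bound on the poles to fix the time scale. In discrete time, negative momentum has complexity $\kappa^{3/2}$ in strongly monotone games [10], [11]. Neither result treats games with a lag of order $n$ between the gradient and the decision.

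The objective of this paper is to find the optimal rate for the structure in [1], supplemented by a gradient gain $\alpha$ and a proportional consensus term. Let $\theta$ be the Lipschitz constant of the game and $\kappa$ its condition number. Define

$$
\mathsf B_n=\begin{cases}\frac14\kappa^{-2},& n\text{ even},\\[2pt] \frac{4}{3\sqrt3(n-1)}\kappa^{-3/2},& n\text{ odd},\end{cases}
\qquad
\mathsf G_n=\begin{cases}\kappa^{-3/2},& n\text{ even},\\[2pt] \kappa^{-3/2+1/(2n)},& n\text{ odd}.\end{cases}
$$

The contributions, all for common gains and a sufficiently fast estimator, are as follows.

1. For a fixed network and large $\kappa$, we design gains with a global rate that is arbitrarily close, in ratio, to $\varepsilon\mathsf B_n$ and is also of order $(\alpha\theta)^{1/n}\mathsf G_n$ (Theorem 1).
2. We prove that no gains do better, with the same leading constant in $\mathsf B_n$ (Theorem 2). Thus, at equal bandwidth, third-order players can be faster than second-order or fourth-order players by a factor of order $\sqrt\kappa$.
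3. We show that each ingredient of the analysis in [1], a fixed polynomial and a game-independent quadratic Lyapunov function, limits the rate to $O(\varepsilon\kappa^{-2})$ and $O((\alpha\theta)^{1/n}\kappa^{-2+1/n})$ (Theorem 3). Our design improves the first exponent for every odd $n\geq3$ and the second for every $n\ge3$.

Section II formulates the problem. Section III gives the design, its convergence and its optimality. Section IV works out an example, and Section V concludes.

*Notations:* $\mathrm i$ is the imaginary unit, and $T_m$ is the Chebyshev polynomial of degree $m$. For a signal, $\|f\|_\rho^2=\int_0^\infty e^{2\rho t}\|f(t)\|^2dt$. Kronecker factors for the dimension of a decision are suppressed. Throughout, $m=\lfloor (n-1)/2\rfloor$.

## II. Preliminaries and Formulation

### A. Preliminaries

We use the Hermite–Biehler theorem [12, Ch. XV]. Let $Q(s)=\sum_{l=0}^nq_ls^l$ be a real Hurwitz polynomial with $q_n>0$. Then all $q_l$ are positive, and $Q(\mathrm i\nu)=Q_e(\nu^2)+\mathrm i\nu Q_o(\nu^2)$, where

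$$
Q_e(t)=q_0\prod_{k=1}^{\lfloor n/2\rfloor}\Big(1-\frac t{r_k}\Big),\qquad Q_o(t)=q_1\prod_{k=1}^{m}\Big(1-\frac t{t_k}\Big),\qquad 0<r_1<t_1<r_2<t_2<\cdots. \tag{1}
$$

### B. Problem Formulation

There are $N\ge2$ clusters and $\bar N$ players in total. Player $i$ of cluster $j$, $1\le i\le n_j$, has dynamics $x_i^{j(n)}=u_i^j$ with $n\ge2$, and a continuously differentiable cost $f_i^j(x_i^j,\mathbf x^{-j})$. Here $\mathbf x^{-j}$ collects the decisions of the other clusters. Each cluster minimizes the sum of its members' costs, subject to agreement of their decisions. The assumptions are those of [1].

**Assumption 1.** The graph $\mathcal G_0$ of all players and the cluster graphs $\mathcal G_1,\dots,\mathcal G_N$ are undirected and connected.

**Assumption 2.** The map $F(\mathbf x)=\mathrm{col}(\nabla_{x_i^j}f_i^j)$ is $\omega$-strongly monotone and $\theta$-Lipschitz.

Put $\kappa=\theta/\omega\ge2$ and $\sigma=\sqrt{\theta^2-\omega^2}$. Let $\mathbf L$ be the block-diagonal matrix of the cluster Laplacians. The Nash equilibrium is the unique $\mathbf x^*\in\ker\mathbf L$ with $F(\mathbf x^*)\in\operatorname{range}\mathbf L$.

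Consider the algorithms

$$
\begin{aligned}
u_i^j&=-\sum_{l=1}^{n-1}\varepsilon^{n-l}k_lx_i^{j(l)}-\alpha\Big(\nabla_{x_i^j} f_i^j(x_i^j,\hat{\mathbf x}^{-j})+y_i^j+\gamma_0(\mathbf L\mathbf x)_i^j\Big),\\
\dot y_i^j&=\gamma_1(\mathbf L\mathbf x)_i^j,\qquad \textstyle\sum_iy_i^j(0)=0,\\
\dot{\hat x}^v_w&=-\gamma_2\Big(\sum_{v'}a_{vv'}(\hat x^v_w-\hat x^{v'}_w)+a_{vw}(\hat x^v_w-x_w)\Big).
\end{aligned}\tag{2}
$$

In the last line, $v,v',w$ range over all players, $a_{vw}$ are the weights of $\mathcal G_0$, and $\hat x^v_w$ is the estimate of $x_w$ held by $v$. Each player forms $\hat{\mathbf x}^{-j}$ from its own estimates. The gains satisfy $\varepsilon,\alpha,\gamma_1,\gamma_2>0$ and $\gamma_0\ge0$. The algorithm in [1] is the case $\alpha=1$, $\gamma_0=0$. The term with $\gamma_0$ gives the usual proportional-integral coupling [13].

The polynomial $p(s)=s^{n-1}+k_{n-1}s^{n-2}+\dots+k_1$ is Hurwitz. We normalize it so that the largest modulus of its roots is one. Then $\varepsilon$ is the largest modulus of a pole of the state feedback, and we call it the *bandwidth*. Set

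$$
P(s)=\alpha^{-1}\varepsilon^{n-1}s\,p(s/\varepsilon),\qquad P_\mu(s)=P(s)+\mu(\gamma_0+\gamma_1/s).
$$

Let $\bar{\mathbf x}=\mathbf x-\mathbf x^*$ and $\xi=\mathrm{col}(\bar{\mathbf x},\dot{\mathbf x},\dots,\mathbf x^{(n-1)},\mathbf y+F(\mathbf x^*))$. The last component of $\xi$ lies in $\operatorname{range}\mathbf L$. The estimation error $\mathbf e=\hat{\mathbf x}-1_{\bar N}\otimes\mathbf x$ satisfies

$$
\dot{\mathbf e}=-\gamma_2H\mathbf e-1_{\bar N}\otimes\dot{\mathbf x}. \tag{3}
$$

The matrix $H$ is a direct sum of Laplacians of $\mathcal G_0$, each with a nonzero nonnegative diagonal matrix added. It is therefore positive definite. Write $\chi=\mathrm{col}(\xi,\mathbf e)$.

**Definition 1.** A *tuning* $(P,\gamma_0,\gamma_1)$ *guarantees the rate* $\rho>0$ if, for every sufficiently large $\gamma_2$, there is a constant $C$ such that $\|\chi(t)\|\le Ce^{-\rho t}\|\chi(0)\|$ for all solutions and all games satisfying Assumption 2.

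A tuning may depend on $\omega$, $\theta$ and the network. Rescaling time multiplies $\rho$, $\varepsilon$ and $(\alpha\theta)^{1/n}$ by the same factor. The problem is therefore to maximize $\rho/\varepsilon$ and $\rho/(\alpha\theta)^{1/n}$. The second ratio corresponds to the normalization $\alpha=1$ in [1].

**Remark 1.** The estimator gain is not counted in the bandwidth. Our upper bounds concern the family (2), and do not cover controllers that extrapolate or filter the gradient.

## III. Main Results

### A. Distributed Algorithm Design

Scale the costs so that $\theta=1$, and put $h=\kappa^{-1/2}$, so that $\omega=h^2$. For frequencies $0<\nu_1<\dots<\nu_m$, define

$$
R(s)=\prod_{k=1}^m(1+s^2/\nu_k^2),\qquad g(\nu)=\nu R(\mathrm i\nu).
$$

**Lemma 1.** Let $m\ge1$ and $\delta>0$. There exist frequencies $\nu_k$, rational for odd $k$ and irrational for even $k$, and an even real polynomial $D_0(s)=b_0s^2+O(s^4)$ of degree at most $2m$, such that $b_0\nu_m^2<m^2+\delta$ and the numbers $d_k=-D_0(\mathrm i\nu_k)$ satisfy

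$$
1<d_k<b_0\nu_k^2g'(\nu_k)^2\quad(k\text{ odd}),\qquad d_k<0\quad(k\text{ even}). \tag{4}
$$

*Proof:* Start from $\nu_k=\sin\frac{k\pi}{2m}$ and $D_0(\mathrm i\sin\varphi)=-\sin^2m\varphi$. Then $b_0=m^2$, $\nu_m=1$, and the $d_k$ are $1,0,1,\dots$. Moreover,

$$
g(\sin\varphi)=\frac{\sin(2m\varphi)\cos\varphi}{2m},
$$

because both sides are polynomials of degree $2m+1$ in $\sin\varphi$ with the same zeros and the same slope at $0$. Hence $|g'(\nu_k)|$ equals $1$ for $k<m$ and $2$ for $k=m$. Since $m\sin\frac{k\pi}{2m}>1$ for $1\le k<m$, we have $b_0\nu_k^2g'(\nu_k)^2>1$ for all $k$.

By Lagrange interpolation, $D_0$ depends continuously on the pairs $(\nu_k,d_k)$. A small perturbation of these pairs proves the lemma. $\square$

For $m=0$, take $R=1$, $D_0=0$ and $b_0=0$. Choose $K=0$ if $n$ is odd and $K>0$ if $n$ is even. Put $D(s)=D_0(s)+Ks^2R(s)$ and $b=b_0+K$. Next choose constants, independent of $h$, with

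$$
0<\beta<1,\qquad 0<\eta_0<1-\beta,\qquad a>\sqrt{b/\eta_0}.
$$

Let $\mu_+$ be the smallest positive eigenvalue of $\mathbf L$, or $1$ if $\mathbf L=0$. The proposed tuning and its target rate are

$$
P(s)=\frac ah\,sR(s)+D(s),\qquad \gamma_0=\frac{2h^2}{\mu_+},\qquad \gamma_1=\frac{h}{\eta_0a\mu_+},\qquad \rho=\frac{\beta h^3}{a}. \tag{5}
$$

The gains $k_l$, $\varepsilon$ and $\alpha$ are read off from $P$.

**Remark 2.** A game with strong rotation tolerates little phase lag. A real pole of the state feedback contributes a lag of at least $1/\varepsilon$, whereas a lightly damped pair contributes almost none. Since $p$ has degree $n-1$, a real pole can be avoided exactly when $n$ is odd. The pairs in (5) have damping ratios of order $\kappa^{-1/2}$.

### B. Convergence Analysis

The following criterion applies monotonicity to the decisions at times $t$ and $t-T$, and the Lipschitz bound to their derivative. It uses the homotopy method for integral quadratic constraints [14]. Constraints between different times were used for discrete-time games in [11]. Here $T$ will be matched to the resonances of the players.

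**Lemma 2.** Let $\rho,T,\eta>0$ and $\phi(s)=|(1-e^{-sT})/(sT)|^2$. Suppose that, for every eigenvalue $\mu$ of $\mathbf L$,

(i) all zeros of $P_\mu+\omega$ lie in $\operatorname{Re}s<-\rho$;

(ii) on the line $\operatorname{Re}s=-\rho$,
$$
\Phi_\mu(s):=\phi(s)\big(\omega+\operatorname{Re}P_\mu(s)\big)+\eta\big(|P_\mu(s)|^2-\theta^2\big)>0.
$$

Then the tuning guarantees the rate $\rho$.

*Proof:* The map $\Delta(\bar{\mathbf x})=F(\mathbf x^*+\bar{\mathbf x})-F(\mathbf x^*)-\omega\bar{\mathbf x}$ is monotone. For $c\in[0,1]$, the map $\omega I+c\Delta$ is $\theta$-Lipschitz, being a convex combination of two such maps. Consider

$$
\dot\xi=A\xi-B(w+f),\qquad w=c\,\Delta(\bar{\mathbf x}), \tag{6}
$$

where $A$ is the closed-loop matrix for the gradient map $\omega I$ with exact estimates, and $B$ is the gradient input matrix. Algorithm (2) has this form with $c=1$ and $\|f\|\le\theta\|\mathbf e\|$.

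By (i), the spectrum of $A$ lies in $\operatorname{Re}s<-\rho$. In an orthonormal eigenbasis of $\mathbf L$, the transfer matrix $G$ from $-w$ to $\bar{\mathbf x}$ is diagonal with entries $(P_\mu+\omega)^{-1}$. The constants below do not depend on $c$ or on the game.

*Step 1: An a priori estimate.* Suppose that $\|\xi\|_\rho$ and $\|f\|_\rho$ are finite. Extend $\bar{\mathbf x}$ and $w$ to $t<0$ by their initial values. Then, for almost every $t$,

$$
\langle \bar{\mathbf x}(t)-\bar{\mathbf x}(t-T),\,w(t)-w(t-T)\rangle\ge0,\qquad \|\omega\dot{\mathbf x}+\dot w\|\le\theta\|\dot{\mathbf x}\|.
$$

Let $X$ and $W$ be the Laplace transforms of $\dot{\mathbf x}$ and $\dot w$ on the line $\operatorname{Re}s=-\rho$. Plancherel's theorem shows that the form

$$
\mathcal Q(X,W)=\phi\operatorname{Re}\langle X,W\rangle+\eta\big(\theta^2\|X\|^2-\|\omega X+W\|^2\big)
$$

has a nonnegative integral along this line.

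We have $X=-GW+Z$, where $Z$ is the transform of the derivative of the linear response to the initial state $\xi(0)$ and the input $w(0)+f$. Hence $\|Z\|_{L^2}\le C(\|\xi(0)\|+\|f\|_\rho)$. Furthermore,

$$
\mathcal Q(-GW,W)=-\sum_\mu\frac{\Phi_\mu}{|P_\mu+\omega|^2}\|W_\mu\|^2\le-\delta\|W\|^2
$$

for some $\delta>0$, where $W_\mu$ is the component of $W$ in the eigenspace of $\mu$. Indeed, each quotient is continuous, positive, and tends to $\eta$ at infinity. Since $G$ and $\phi$ are bounded on the line,

$$
\delta\|W\|_{L^2}^2\le C\big(\|W\|_{L^2}\|Z\|_{L^2}+\|Z\|_{L^2}^2\big).
$$

It follows that $\|\dot{\mathbf x}\|_\rho\le C\|Z\|_{L^2}$. Integrating the derivative of $e^{2\rho t}\|\bar{\mathbf x}\|^2$ gives $\rho\|\bar{\mathbf x}\|_\rho\le\|\dot{\mathbf x}\|_\rho$. This bounds $\|w\|_\rho$, and (6) yields

$$
\|\xi\|_\rho\le C_0(\|\xi(0)\|+\|f\|_\rho). \tag{7}
$$

*Step 2: Continuation in $c$.* For $c=0$, every solution with $\|f\|_\rho<\infty$ has $\|\xi\|_\rho<\infty$. Suppose that this holds for some $c$. On $[0,t]$, a solution for $c'$ is also a solution for $c$ with input $f+(c'-c)\Delta(\bar{\mathbf x})1_{[0,t]}$. By (7),

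$$
\|\xi1_{[0,t]}\|_\rho\le C_0\big(\|\xi(0)\|+\|f\|_\rho+2\theta|c'-c|\,\|\xi1_{[0,t]}\|_\rho\big).
$$

So $\|\xi\|_\rho$ is finite when $2\theta C_0|c'-c|<1$. After finitely many steps, (7) holds for all solutions with $c=1$ and $\|f\|_\rho<\infty$.

*Step 3: The estimator.* For large $\gamma_2$, (3) gives

$$
\|\mathbf e1_{[0,t]}\|_\rho\le C\|\mathbf e(0)\|+\frac{\sqrt{\bar N}}{\gamma_2\lambda_{\min}(H)-\rho}\|\xi1_{[0,t]}\|_\rho .
$$

Combine this with (7), applied to the input $f1_{[0,t]}$. For all sufficiently large $\gamma_2$ we obtain $\|\chi\|_\rho\le C\|\chi(0)\|$. Since $\|\dot\chi\|\le C\|\chi\|$, integrating the derivative of $e^{2\rho t}\|\chi\|^2$ gives the required pointwise bound. $\square$

**Theorem 1.** Under Assumptions 1 and 2, fix $n\ge2$, the network and $\delta\in(0,1)$. The constants in (5) can be chosen so that, for all sufficiently large $\kappa$, the tuning guarantees a rate satisfying

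$$
\rho\ge(1-\delta)\,\varepsilon\,\mathsf B_n\qquad\text{and}\qquad \rho\ge c\,(\alpha\theta)^{1/n}\mathsf G_n,
$$

where $c>0$ depends only on $n$ and $\delta$.

*Proof:* We verify Lemma 2 with $\eta=\eta_0h^2$ as $h\to0$. Write $\hat\mu=\mu/\mu_+$, which is either $0$ or at least $1$. Then

$$
P_\mu(s)=\frac ah sR(s)+D(s)+2\hat\mu h^2+\frac{\hat\mu h}{\eta_0as}.
$$

*Step 1: The zeros of $P_\mu+h^2$.* There are $n$ zeros if $\mu=0$ and $n+1$ zeros otherwise. The following substitutions locate all of them.

- With $s=\mathrm i\nu_k+hz$, the function tends to $ag'(\nu_k)z-d_k$. The sign of $g'(\nu_k)$ is $(-1)^k$, so (4) gives $d_k/g'(\nu_k)<0$. Together with their conjugates, this yields $2m$ zeros whose real parts are negative and of order $h$.
- For even $n$, put $s=z/h$. After multiplication by $h^n\prod\nu_k^2$, the function tends to $z^{n-1}(a+Kz)$. This yields a zero asymptotic to $-a/(Kh)$.
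- For $\mu=0$, put $s=h^3z$. After division by $h^2$, the function tends to $az+1$. This yields a zero asymptotic to $-h^3/a$.
- For $\mu>0$, put $s=hz$. The function equals
$$
az+\frac{\hat\mu}{\eta_0az}+h^2\Big(1+2\hat\mu+bz^2+\tfrac a2R''(0)z^3\Big)+O(h^4).
$$
The leading part has two imaginary zeros, with $z^2=-\hat\mu/(\eta_0a^2)$, and its derivative there is $2a$. The corresponding zeros satisfy
$$
\operatorname{Re}s=-\frac{h^3}{2a}\Big(1+2\hat\mu-\frac{b\hat\mu}{\eta_0a^2}\Big)+O(h^5).
$$
The bracket exceeds $2$.

Since $\beta<1$, condition (i) holds for small $h$. The first two substitutions also locate the $n-1$ nonzero zeros of $P$. Thus $p$ is Hurwitz, and

$$
\varepsilon\to\nu_m,\quad\alpha\asymp h\quad(n\text{ odd});\qquad \varepsilon\sim\frac a{Kh},\quad\alpha\asymp1\quad(n\text{ even}). \tag{8}
$$

*Step 2: The choice of $T$.* Fix $b'\in(b,\eta_0a^2)$. Take $T\in2\pi\mathbb N$ with $\nu_kT\in2\pi\mathbb Z$ for all odd $k$. Then $\phi(\mathrm i\nu_k)=0$ for odd $k$, while irrationality gives $\phi(\mathrm i\nu_k)>0$ for even $k$. We claim that, for large $T$,

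$$
-\phi(\mathrm i\nu)D(\mathrm i\nu)\le b'g(\nu)^2\qquad(\nu\ge0). \tag{9}
$$

Recall that $\phi(\mathrm i\nu)=\sin^2(\nu T/2)/(\nu T/2)^2$.

- Near $0$, (9) follows from $\phi\le1$ and $-D(\mathrm i\nu)/g(\nu)^2\to b$.
- Near $\nu_k$ with $k$ odd, it follows from $\phi\le(\nu-\nu_k)^2/\nu^2$ and (4).
- Near $\nu_k$ with $k$ even, the left side is nonpositive.

These neighborhoods do not depend on $T$. Outside them, $D(\mathrm i\nu)/(\nu^2g(\nu)^2)$ is bounded and $\phi\le4/(\nu T)^2$. This proves the claim. Fix such a $T$.

*Step 3: The frequency inequality.* Suppose that (ii) fails along a sequence $h\to0$, at points $s=-\rho+\mathrm i\nu$. We may assume that $\mu$ is fixed and that $\nu\to\nu^*\in[0,\infty]$.

If $\nu^*=0$, put $M=h^2+\nu^2+\hat\mu h^4/|s|^2$. Then $\phi(s)\to1$, and

$$
\begin{aligned}
h^2+\operatorname{Re}P_\mu&=(1-\beta+2\hat\mu)h^2-b\nu^2-\frac{\beta\hat\mu h^4}{\eta_0a^2|s|^2}+o(M),\\
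hP_\mu&=as+\frac{\hat\mu h^2}{\eta_0as}+o(\sqrt M).
\end{aligned}
$$

Apply $|z_1+z_2|^2\ge(|z_1|-|z_2|)^2$ to the second line. The terms $\pm2\hat\mu h^2$ cancel, and

$$
\Phi_\mu\ge(1-\beta-\eta_0)h^2+(\eta_0a^2-b)\nu^2+\frac{\hat\mu(\hat\mu-\beta)h^4}{\eta_0a^2|s|^2}-o(M)>0 .
$$

If $0<\nu^*<\infty$, then

$$
\phi(s)=\phi(\mathrm i\nu)+O(h^3),\qquad \operatorname{Re}P_\mu=D(\mathrm i\nu)+O(h^2),\qquad h\operatorname{Im}P_\mu=ag(\nu)+O(h^2).
$$

Therefore

$$
\Phi_\mu=\big[\phi(\mathrm i\nu)D(\mathrm i\nu)+\eta_0a^2g(\nu)^2\big]+\eta_0h^2\big(D(\mathrm i\nu)^2-1\big)+O\big(h^2(\phi(\mathrm i\nu)+|g(\nu)|+h)\big).
$$

By (9), the square bracket is at least $(\eta_0a^2-b')g(\nu)^2$. Its limit is thus positive if $g(\nu^*)\ne0$. If $\nu^*=\nu_k$ with $k$ even, its limit is $-\phi(\mathrm i\nu_k)d_k>0$. If $\nu^*=\nu_k$ with $k$ odd, the bracket is nonnegative and the error term is $o(h^2)$, so $\Phi_\mu\ge\eta_0h^2(d_k^2-1)-o(h^2)>0$.

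If $\nu^*=\infty$, then $\phi(s)=O(\nu^{-2})$, $\operatorname{Re}P_\mu=O(\nu^{2m+2})$ and $h\operatorname{Im}P_\mu\sim ag(\nu)$. Hence $\Phi_\mu\ge\eta_0a^2g(\nu)^2(1-o(1))-O(\nu^{2m})$, which tends to infinity.

Every case gives a contradiction, so (ii) holds for small $h$.

*Step 4: The constants.* For odd $n$, (8) gives $\rho/\varepsilon\sim\beta\kappa^{-3/2}/(a\nu_m)$. Take $\beta=2/3$, $\eta_0$ close to $1/3$, and $a$ close to $\sqrt{b/\eta_0}$. By Lemma 1, the coefficient can be made to exceed any number below $2/(3\sqrt3m)$.

For even $n$, (8) gives $\rho/\varepsilon\sim\beta K\kappa^{-2}/a^2$. Take $\beta=1/2$, $\eta_0$ close to $1/2$, $K$ large, and $a^2$ close to $(K+b_0)/\eta_0$. The coefficient then approaches $1/4$.

Finally, $\rho/\alpha^{1/n}$ has order $h^{3-1/n}$ for odd $n$ and $h^3$ for even $n$. $\square$

### C. Optimality Analysis

Let $\Lambda=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge\omega,\ |\lambda|\le\theta\}$.

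**Lemma 3.** If a tuning guarantees the rate $\rho_0$, then for every $\lambda\in\Lambda$ all zeros of $P+\lambda$ lie in $\operatorname{Re}s\le-\rho_0$.

*Proof:* Give every player the cost $\frac12(\operatorname{Re}\lambda)\|x_i^j\|^2$. With $c=\operatorname{Im}\lambda/\sqrt{n_1n_2}$, add $-c\sum_k\langle x_i^1,x_k^2\rangle$ to the costs in cluster 1 and $c\sum_k\langle x_i^2,x_k^1\rangle$ to those in cluster 2. Then $F$ is $(\operatorname{Re}\lambda)I$ plus a skew-symmetric matrix of norm $|\operatorname{Im}\lambda|$, so Assumption 2 holds.

With exact estimates, the states with agreement in each cluster and $\mathbf y=0$ form an invariant subspace. On it, $z=\sqrt{n_1}\,x_1^1+\mathrm i\sqrt{n_2}\,x_1^2$ satisfies

$$
P(d/dt)z+\lambda z=0. \tag{10}
$$

With the estimator, the closed loop has the form $\dot\xi=A_\lambda\xi+B_1\mathbf e$, $\dot{\mathbf e}=B_2\xi-\gamma_2H\mathbf e$. Its characteristic polynomial, divided by $\det(sI+\gamma_2H)$, is

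$$
\det\big(sI-A_\lambda-B_1(sI+\gamma_2H)^{-1}B_2\big).
$$

As $\gamma_2\to\infty$, this converges locally uniformly to $\det(sI-A_\lambda)$. By Hurwitz's theorem, each zero of $P+\lambda$ is a limit of closed-loop eigenvalues. $\square$

**Remark 3.** For $n=2$ and $\alpha=1$, the polynomial $s^2+\varepsilon k_1s+\omega+\mathrm i\sigma$ has a zero with positive real part when $\varepsilon^2k_1^2\omega<\sigma^2$. The condition on $\varepsilon$ in [1] does not involve $\omega$. It is therefore not sufficient when $\omega$ is small and the estimator is fast. The results of [1] are not used in this paper.

Let $z_1,\dots,z_{n-1}$ be the nonzero zeros of $P$. With $k_n=1$, define the lag

$$
\tau=\frac{P''(0)}{2P'(0)}=\frac{k_2}{k_1\varepsilon}=\sum_j\frac{|\operatorname{Re}z_j|}{|z_j|^2}. \tag{11}
$$

**Theorem 2.** Under Assumptions 1 and 2, let $n\ge2$ and $\kappa\ge2$. Every rate $\rho$ guaranteed by a tuning satisfies

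$$
\rho\le(1+C\kappa^{-1/2})\,\varepsilon\,\mathsf B_n,\qquad \rho\le C(\alpha\theta)^{1/n}\mathsf G_n,\qquad \rho\tau\le\frac{1+C/\kappa}{4\kappa^2},
$$

where $C$ depends only on $n$.

*Proof:* It suffices to treat $\rho$ strictly below a guaranteed rate. Put $Q(s)=P(s-\rho)+\omega$. By Lemma 3, $Q+\lambda-\omega$ is Hurwitz for every $\lambda\in\Lambda$. We use the notation of (1), in which $q_n=1/\alpha$.

*Step 1: Basic inequalities.* Positivity of the coefficients and $Q(\rho)=\omega$ give $q_0+q_1\rho\le\omega$.

The value $Q(\mathrm i\sqrt{r_1})=\mathrm i\sqrt{r_1}Q_o(r_1)$ cannot lie in $\mathrm i[-\sigma,\sigma]$, and $0<Q_o(r_1)\le q_1$. Hence

$$
q_1\sqrt{r_1}>\sigma,\qquad \rho\le\frac{\omega-q_0}{q_1}\le\frac{(\omega-q_0)\sqrt{r_1}}{\sigma}. \tag{12}
$$

Similarly, $Q(\mathrm i\sqrt{t_k})=Q_e(t_k)$ has sign $(-1)^k$ and cannot lie in $[\omega-\theta,0]$. Thus

$$
Q_e(t_k)<\omega-\theta\quad(k\text{ odd}),\qquad Q_e(t_k)>0\quad(k\text{ even}). \tag{13}
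$$

For $n\ge3$, (1) gives $-Q_e(t_1)\le q_0(t_1/r_1-1)$. Together with (13) and $q_0\le\omega$, this implies

$$
t_1>\kappa r_1. \tag{14}
$$

*Step 2: The gradient gain.* Suppose that $t_1\ge\Gamma r_1$, a condition that is void for $n=2$. For odd $n$, we have $\alpha q_1=\prod t_k\ge(\Gamma\sigma^2/q_1^2)^m$. For even $n$, we have $\alpha\omega\ge\alpha q_0=\prod r_k\ge r_1^{n/2}\Gamma^{n/2-1}$. By (12),

$$
\rho\le\begin{cases}\alpha^{1/n}\omega\,(\Gamma\sigma^2)^{-m/n},&n\text{ odd},\\ (\omega/\sigma)(\alpha\omega)^{1/n}\Gamma^{1/n-1/2},&n\text{ even}.\end{cases} \tag{15}
$$

Taking $\Gamma=\kappa$ proves the second bound.

*Step 3: The lag.* By (12) and (14), $q_2/q_0=\sum1/r_k\le(1+n/\kappa)q_1^2/\sigma^2$. Therefore

$$
\rho\,\frac{q_2}{q_1}\le\Big(1+\frac n\kappa\Big)\frac{q_0(\omega-q_0)}{\sigma^2}\le\frac{1+n/\kappa}{4(\kappa^2-1)}. \tag{16}
$$

For $n\ge3$, expanding the products in (1) gives $q_{l+2}\le(n/t_1)q_l$ for $l\ge1$. Here we use that all roots in (1), other than $r_1$, are at least $t_1$. Also, $\rho^2/t_1=O(\kappa^{-3})$ by (12) and (14). Consequently,

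$$
\rho\tau=\frac{\rho\,Q''(\rho)}{2Q'(\rho)}\le\frac1{q_1}\sum_{l\ge2}\binom l2q_l\rho^{l-1}=\rho\,\frac{q_2}{q_1}+O(\kappa^{-3}).
$$

This proves the third bound. If $n$ is even, then $p$ has a real root, so (11) gives $\tau\ge1/\varepsilon$. This proves the first bound for even $n$.

*Step 4: The bandwidth for odd $n$.* Define

$$
J(t)=\frac{\theta-\omega}2\Big[T_m\Big(1-2\,\frac{t-r_1}{t_m-r_1}\Big)-1\Big].
$$

This polynomial vanishes at $r_1$ and takes values in $[\omega-\theta,0]$ on $[r_1,t_m]$. By (13), $Q_e-J$ has sign $(-1)^k$ at $t_k$. Its degree is at most $m$, so its zeros are $r_1$ and one point in each interval $(t_k,t_{k+1})$, all of them simple. It is therefore positive at $0$.

Since $T_m(1+x)\ge1+m^2x$ for $x\ge0$, we obtain $q_0>J(0)\ge(\theta-\omega)m^2r_1/t_m$. Insert this into (12) and maximize over $q_0\in(0,\omega)$:

$$
\rho\le\frac{2}{3\sqrt3\,m}\,\frac{\omega^{3/2}\sqrt{t_m}}{\sigma\sqrt{\theta-\omega}}=(1+O(\kappa^{-1}))\,\mathsf B_n\sqrt{t_m}. \tag{17}
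$$

It remains to bound $\nu=\sqrt{t_m}$. Put $S=\sum|\operatorname{Re}z_j|$. Then $S\le\varepsilon^2\tau$ by (11), and $S-n\rho=q_{n-1}/q_n>0$.

Suppose that $\nu>\varepsilon$. The number $\alpha P(\mathrm i\nu-\rho)$ is real. It is the product of the $n$ factors $\mathrm i\nu-\rho-z$, where $z\in\{0,z_1,\dots,z_{n-1}\}$. The argument of each factor differs from $\pi/2$ by at most $(\rho+|\operatorname{Re}z|)/(\nu-\varepsilon)$. Since $n$ is odd, these differences must total at least $\pi/2$. Hence, whether or not $\nu>\varepsilon$,

$$
\sqrt{t_m}\le\varepsilon+2S\le\varepsilon(1+2\varepsilon\tau). \tag{18}
$$

If $\rho\le\varepsilon\mathsf B_n$, there is nothing to prove. Otherwise Step 3 gives $\varepsilon\tau=O(\kappa^{-1/2})$, and (17) and (18) complete the proof. $\square$

Theorems 1 and 2 together give the parity law. For a fixed network, as $\kappa\to\infty$, the suprema over all tunings and their guaranteed rates satisfy

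$$
\sup\frac\rho\varepsilon\sim\mathsf B_n,\qquad\qquad \sup\frac{\rho}{(\alpha\theta)^{1/n}}\asymp\mathsf G_n .
$$

The next result shows what the usual methods can reach.

**Theorem 3.** Under Assumptions 1 and 2, let $n\ge2$ and $\kappa\ge2$. Suppose that one of the following holds.

(i) The polynomial $p$ is fixed independently of $\kappa$, and the tuning guarantees the rate $\rho_0$.

(ii) With exact estimates, a single positive definite quadratic form $V(\xi)$ satisfies $\dot V\le-2\rho_0V$ for all games in Assumption 2.

Then $\rho_0\le C\varepsilon\kappa^{-2}$ and $\rho_0\le C(\alpha\theta)^{1/n}\kappa^{-2+1/n}$. The constant $C$ depends only on $p$ in case (i), and only on $n$ in case (ii).

*Proof:* Take $0<\rho<\rho_0$. In both cases the conclusion of Lemma 3 holds, so the proof of Theorem 2 applies.

(i) The lag bound and (11) give $\rho\le C\varepsilon\kappa^{-2}$. Also,

$$
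\rho\,k_1\varepsilon^{n-1}/\alpha=\rho\,Q'(\rho)\le nQ(\rho)=n\omega.
$$

Multiplying this by the $(n-1)$th power of the first inequality gives $\rho^n\le C\alpha\theta\kappa^{1-2n}$.

(ii) For $n=2$ the claim is Theorem 2, so let $n\ge3$. Restrict $V$ to one coordinate of (10), with state $\zeta=(z,\dots,z^{(n-1)})\in\mathbb C^n$. Averaging over multiplication by unit complex numbers, we may take $V$ to be Hermitian.

Along $P(d/dt)z=-w$, the quantity $\dot V+2\rho V$ is a Hermitian form $\mathcal W(\zeta,w)$. It is negative whenever $\zeta\ne0$ and $w=\lambda z$ with $\lambda\in\Lambda$. It vanishes at

$$
v(s)=(1,s,\dots,s^{n-1},-P(s))\qquad\text{for }\operatorname{Re}s=-\rho,
$$

because there $\dot\zeta=s\zeta$.

Put $d=-Q_e(t_1)>0$ and $c=\mathrm i\sqrt{q_0/d}$. The two vectors $v(-\rho)\pm c\,v(-\rho+\mathrm i\sqrt{t_1})$ satisfy $w=(\omega\pm\mathrm i\sqrt{q_0d}\,)z$ with $z\neq0$. By the parallelogram law, their values under $\mathcal W$ sum to zero. They cannot both be negative, so $q_0d>\sigma^2$.

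Since $d\le q_0(t_1/r_1-1)$ and $q_0\le\omega$, we get $t_1>\kappa^2r_1$. Now (15) with $\Gamma=\kappa^2$ gives the second bound. The first bound follows from Theorem 2 when $n$ is even. When $n$ is odd, (12) and (18) give $\rho\le\omega\sqrt{t_m}/(\sigma\kappa)\le2n\varepsilon\omega/(\sigma\kappa)$. $\square$

**Remark 4.** Part (ii) parallels the result in [11] that constraints relative to the equilibrium alone cannot certify acceleration in discrete time. The proof of Theorem 1 avoids this obstruction by comparing the trajectory with its own past.

## IV. Numerical Examples

The following example shows that the improvement is already large at a moderate condition number. It is verified by calculation rather than by simulation.

Take $n=3$, one player in each cluster, $\theta=1$ and $\omega=0.01$. Choose

$$
p(s)=s^2+0.06s+1,\qquad \varepsilon=1,\qquad \alpha=0.05,
$$

so that $P(s)=20s(1+s^2)+1.2s^2$. We check Lemma 2 with $\rho=1/3000$, $T=2\pi$ and $\eta=0.0032$.

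The shifted polynomial is $Q(s)=20s^3+1.18s^2+20t_1s+q_0$, where $0.00333<q_0<0.00334$ and $t_1=1-0.12\rho+3\rho^2$. It is Hurwitz. On the line $s=-\rho+\mathrm i\nu$, put $t=\nu^2$ and $d=t_1-t$. Then

$$
\omega+\operatorname{Re}P=q_0-1.18t,\qquad |P|^2\ge1.39t^2+400td^2.
$$

The identity

$$
\frac{1-e^{-2\pi s}}{s(1+s^2)}=\int_0^{2\pi}(1-\cos u)e^{-su}du
$$

gives $\phi\le e^{4\pi\rho}|1+s^2|^2$, and hence $1.18\phi\le1.2d^2+10^{-6}(1+t)$. Therefore

$$
\Phi_0\ge0.00333\phi+0.08td^2+0.0044t^2-0.00321 .
$$

The right side is positive in each of three ranges.

- For $t\le0.05$, use $\phi\ge\cos^2\pi\nu\ge1-10t$ and $d^2\ge0.9$.
- For $0.05\le t\le0.75$, use $td^2\ge0.045$.
- For $t\ge0.75$, use $0.06d^2+0.0044t^2\ge0.004$, which follows from $d+t=t_1$.

Thus the rate $3.33\times10^{-4}$ is guaranteed for every game in the class.

For comparison, every third-order tuning with $\varepsilon=1$ has $t_1=k_1-2k_2\rho+3\rho^2\le1$. By (17), none guarantees more than $3.87\times10^{-4}$. For the critically damped choice $p(s)=(s+1)^2$ we have $q_2/q_1\ge2$. The factor $1+n/\kappa$ in (16) can be omitted for $n=3$, because $Q_e$ has only one root. This choice therefore guarantees less than $1.26\times10^{-5}$, whatever the value of $\alpha$.

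The lightly damped design is within 14% of the optimum, and its guaranteed rate is more than 26 times that of any critically damped design with the same bandwidth.

## V. Conclusions

This paper has determined the optimal rate of the state-feedback and gradient algorithm (2) for strongly monotone multi-cluster games, with common gains and a sufficiently fast estimator, as the condition number grows. The rate depends on the parity of the players' order. The leading constant is exact for a prescribed bandwidth, and the exponent is exact for a prescribed gradient gain. Although the upper bounds come from quadratic games, they are attained globally over all nonlinear games in the class. The optimal rate with player-dependent gains, or with a bound on the estimator gain, is not determined here.
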